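\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\dH}{\mathsf{d}_{\mathsf{H}}}

\title{Hausdorff Deviations of Random Polytopes\\ via One Random Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Brunel's uniform deviation inequality for the Hausdorff distance between a convex body and the convex hull of i.i.d. points whose distribution gives enough mass to every cap. The proof draws one auxiliary point in the unit ball and estimates the probability of a single event in two ways. It needs no net, no chaining and no union bound, and it lowers the constant factor from $12^d$ to $2\cdot 3^d$ in dimension $d$. A few more lines show that this factor, which was expected to be necessarily exponential in $d$, can be replaced with $e^2$.
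\end{abstract}

\section{Introduction}\label{Sec:Intro}

The convex hull of a random sample is the natural estimator of a convex support. Since R\'enyi and Sulanke \cite{RS}, its error has mostly been measured by volume. For the Hausdorff metric, D\"umbgen and Walther \cite{DW} found almost sure rates of convergence, and exact asymptotics are known for points on the boundary of a smooth body \cite{GS} or of a polygon \cite{PSSW}. Brunel \cite[Theorem 1]{Brunel} proved a deviation inequality that has explicit constants and holds for every sample size. Its only requirement on the distribution is a lower bound on the mass of caps, so it applies to interior and boundary sampling alike.

The Hausdorff error is large exactly when some wide cap contains no sample point. For a given cap, the probability of this event is immediate, and the whole question is how to treat all directions at once. In \cite{Brunel}, this is done with a lemma of Fresen and Vitale \cite[Lemma 5.2]{FV}, which constructs a net of the sphere, bounds its cardinality and expands every unit vector as an infinite series of net points. A union bound controls the support function on the net, and the series carries the estimate to the other directions. One can trade the series for the Lipschitz continuity of support functions. That gives the simplest earlier argument that we know of, but the net still has to be built, counted and summed over. For a related problem, Nasz\'odi \cite{Naszodi} obtains uniformity from the $\varepsilon$-net theorem of Vapnik--Chervonenkis theory.

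The aim of this note is to show that no discretization is needed. If some cap of width $2\varepsilon$ is empty, then a cap of width $\varepsilon$ in a \emph{random} direction is empty with a probability that can be bounded from below in one line. Fubini's theorem does the rest.

\section{Notation, outline and contributions}\label{Sec:Not}

Let $d\geq 1$ be an integer. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\R^d$, $B_d(0,1)$ for the closed unit ball and $\Sp^{d-1}$ for the unit sphere. For a convex body $K\subseteq\R^d$, the support function is $h_K(v)=\max_{y\in K}\langle v,y\rangle$, $v\in\R^d$, and the cap with direction $u\in\Sp^{d-1}$ and width $\varepsilon\geq 0$ is
$$C_K(u,\varepsilon)=\{y\in K: h_K(u)-\langle u,y\rangle\leq\varepsilon\}.$$
The Hausdorff distance between $K$ and a nonempty compact subset $P$ of $K$ is
$$\dH(P,K)=\max_{y\in K}\,\min_{z\in P}\|y-z\|.$$
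For $\alpha>0$, let $C_\alpha=\min(1,2^{\alpha-1})$. The map $a\mapsto a^\alpha$ is superadditive if $\alpha\geq 1$ and concave otherwise, so
\begin{equation}\label{eq:Calpha}
	(a+b)^\alpha\geq C_\alpha(a^\alpha+b^\alpha)\qquad\text{for all } a,b\geq 0.
\end{equation}

Section \ref{Sec:Main} contains Brunel's theorem, with its original constants and range of validity, and its complete proof. Section \ref{Sec:Dim} is a supplement, which Section \ref{Sec:Main} does not use. It removes the dimension from the constant factor; to our knowledge, that result is new.

Two ideas in the proof come from elsewhere. Bounding the expected volume of an uncovered set, and noting that a true failure of the covering leaves a whole small body uncovered, is classical for random coverings and goes back at least to Rogers \cite{Rogers}. Averaging over perturbed directions also takes the place of nets in the PAC-Bayesian method \cite{AC,Oliveira}. The second idea, shrinking one half of a body towards a boundary point, is used in \cite[Lemma 2.1]{Naszodi} to bound the volume of a cap. Here it is applied to the ball of directions. No result from these works is invoked below.

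\section{Deviations of the random polytope}\label{Sec:Main}

Let $K\subseteq B_d(0,1)$ be a convex body and let $\mu$ be a Borel probability measure with $\mu(K)=1$. Fix $\alpha>0$, $L>0$ and $\varepsilon_0\in(0,1]$.

\begin{assumption}\label{Assump}
Every cap of $K$ of width $\varepsilon\in[0,\varepsilon_0]$ has $\mu$-measure at least $L\varepsilon^\alpha$.
\end{assumption}

For $n\geq 1$, let $\hat K_n$ be the convex hull of independent points $X_1,\ldots,X_n\in K$ with law $\mu$, and define
$$\tau_1=\max\left(1,\frac{d}{C_\alpha\alpha L}\right),\qquad a_n=\left(\frac{\tau_1\ln n}{n}\right)^{1/\alpha},\qquad b_n=n^{-1/\alpha}.$$

\begin{theorem}[Brunel \cite{Brunel}]\label{Thm:Main}
Under Assumption \ref{Assump}, if $x\geq 0$ and $a_n+b_nx\leq\varepsilon_0$, then
$$\PP\left[\dH(\hat K_n,K)\geq 2a_n+2b_nx\right]\leq 12^d\exp\left(-C_\alpha Lx^\alpha\right).$$
\end{theorem}

\begin{proof}
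Let $\varepsilon=a_n+b_nx$. Assumption \ref{Assump} forces $L\varepsilon^\alpha\leq 1$. Together with \eqref{eq:Calpha} and the definition of $\tau_1$, this gives
\begin{equation}\label{eq:exponent}
	\frac{d}{\alpha}\ln n+C_\alpha Lx^\alpha\leq nL\varepsilon^\alpha\leq n.
\end{equation}
If $n\leq 2$, the claimed bound is therefore at least $12e^{-2}>1$. So let $n\geq 3$, in which case $\varepsilon\geq a_n\geq n^{-1/\alpha}$.

Draw $V$ uniformly in $B_d(0,1)\setminus\{0\}$, independently of the sample, and consider the event
$$A=\left\{h_K(V)-\langle V,X_i\rangle>\varepsilon\ \text{ for all } i=1,\ldots,n\right\}.$$

\emph{First, fix $V$.} Since $\|V\|\leq 1$, the event $A$ requires every $X_i$ to miss the cap $C_K(V/\|V\|,\varepsilon)$. Hence,
\begin{equation}\label{eq:upper}
	\PP[A]\leq(1-L\varepsilon^\alpha)^n\leq e^{-nL\varepsilon^\alpha}.
\end{equation}

\emph{Next, fix a sample with $\dH(\hat K_n,K)\geq 2\varepsilon$.} Take $y\in K$ at distance at least $2\varepsilon$ from $\hat K_n$, and let $u$ be the unit vector pointing from the nearest point of $\hat K_n$ towards $y$. By convexity of $\hat K_n$, we have $\langle u,y-X_i\rangle\geq 2\varepsilon$ for all $i$. Let $t=\varepsilon/(1+2\varepsilon)$. If $V=(1-t)u+tw$ with $\|w\|<1$ and $\langle w,y\rangle\geq 0$, then $A$ holds, because
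\begin{equation}\label{eq:line}
	h_K(V)-\langle V,X_i\rangle\geq\langle V,y-X_i\rangle\geq 2\varepsilon(1-t)-t\langle w,X_i\rangle>2\varepsilon(1-t)-t=\varepsilon.
\end{equation}
These values of $V$ fill at least half of a ball of radius $t$ contained in $B_d(0,1)$. Hence,
\begin{equation}\label{eq:lower}
	\PP[A]\geq\frac{t^d}{2}\,\PP\left[\dH(\hat K_n,K)\geq 2\varepsilon\right].
\end{equation}

Comparing \eqref{eq:upper} and \eqref{eq:lower}, we get
\begin{equation}\label{eq:key}
	\PP\left[\dH(\hat K_n,K)\geq 2\varepsilon\right]\leq 2\left(2+\frac1\varepsilon\right)^d e^{-nL\varepsilon^\alpha}.
\end{equation}
Since $2+1/\varepsilon\leq 3n^{1/\alpha}$, \eqref{eq:exponent} bounds the right-hand side by $2\cdot 3^d\exp(-C_\alpha Lx^\alpha)$, and $2\cdot 3^d\leq 12^d$.
\end{proof}

Both events in the proof are defined by continuous functions of $(V,X_1,\ldots,X_n)$, so Fubini's theorem applies in \eqref{eq:upper} and \eqref{eq:lower}. Because the inequalities defining $A$ are strict, $\mu$ may have atoms or charge hyperplanes.

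In the comparison with a proof by nets, \eqref{eq:upper} is the usual estimate for one direction, and \eqref{eq:line} is the passage to a nearby direction. The construction of a maximal separated set, the packing argument for its cardinality and the union bound are all gone. In their place is only the fact that a ball of radius $t$ has relative volume $t^d$. Averaging also has a quantitative benefit. A net guarantees a point near $u$ but does not say on which side, whereas keeping only the favorable side $\langle w,y\rangle\geq 0$ costs us a mere factor $2$. The next section exploits this.

\section{The constant factor in high dimension}\label{Sec:Dim}

In the discussion after \cite[Theorem 1]{Brunel}, Brunel expresses the belief that no sub-exponential factor can take the place of $12^d$ in general. In fact, \eqref{eq:key} yields an absolute constant, with $a_n$, $b_n$ and the exponent left unchanged. The dimension then enters only through $\tau_1$.

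\begin{theorem}\label{Thm:Dim}
Under Assumption \ref{Assump}, if $x\geq 0$ and $a_n+b_nx\leq\varepsilon_0$, then
$$\PP\left[\dH(\hat K_n,K)\geq 2a_n+2b_nx\right]\leq e^2\exp\left(-C_\alpha Lx^\alpha\right).$$
\end{theorem}

\begin{proof}
We may assume that $C_\alpha Lx^\alpha>2$, as the bound is at least $1$ otherwise. Then $n\geq 3$ by \eqref{eq:exponent}, so \eqref{eq:key} holds for $\varepsilon=a_n+b_nx$, and it is enough to show that
\begin{equation}\label{eq:goal}
	d\ln\left(2+\frac1\varepsilon\right)\leq nL\varepsilon^\alpha-C_\alpha Lx^\alpha.
\end{equation}
Let $s=(\tau_1\ln n)^{1/\alpha}\geq 1$, so that $n^{1/\alpha}\varepsilon=s+x$, and let $\theta=1-1/\alpha$. From $Lx^\alpha>2\geq 2L\varepsilon^\alpha$, we get $2\varepsilon\leq 2^\theta x$. Thus,
\begin{equation}\label{eq:ratio}
	2+\frac1\varepsilon=n^{1/\alpha}\,\frac{1+2\varepsilon}{s+x}\leq n^{1/\alpha}\,\frac{s+2^\theta x}{s+x}.
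\end{equation}
If $\alpha\leq 1$, then $\theta\leq 0$, the last fraction is at most $1$, and \eqref{eq:goal} follows from \eqref{eq:exponent}.

Now let $\alpha>1$, so that $C_\alpha=1$ and $0<\theta<1$. Using successively $2^\theta\leq 1+\theta$, $z/(1+z)\leq\ln(1+z)$ and $1+z\leq e^z$ for $z\geq 0$,
$$\frac{s+2^\theta x}{s+x}\leq 1+\frac{\theta x}{s+x}\leq 1+\theta\ln\left(1+\frac xs\right)\leq\left(1+\frac xs\right)^\theta.$$
So \eqref{eq:ratio} gives $2+1/\varepsilon\leq(nR)^{1/\alpha}$, where $R=(1+x/s)^{\alpha-1}\geq 1$. Since $\ln n\geq 1$, we have $\ln(nR)\leq\ln n+R-1\leq R\ln n$. Moreover, $(d/\alpha)\ln n\leq Ls^\alpha$ by the definition of $\tau_1$. Therefore,
$$d\ln\left(2+\frac1\varepsilon\right)\leq Ls^\alpha R=Ls(s+x)^{\alpha-1}=L(s+x)^\alpha-Lx(s+x)^{\alpha-1}\leq nL\varepsilon^\alpha-Lx^\alpha,$$
which is \eqref{eq:goal}.
\end{proof}

Since $e^2<12$, Theorem \ref{Thm:Dim} improves on Theorem \ref{Thm:Main} in every dimension.

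\end{document}
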